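# A Short Proof of Last-Iterate Convergence for Extragradient and Smooth Predictive Regret Matching⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Cai et al. (2025) that the iterates of Extragradient Regret Matching⁺ (ExRM⁺) converge in every zero-sum matrix game. The obstacle is that a limit point need not satisfy the Minty condition, and the original proof overcomes it through a case analysis of the set of limit points. We observe that every solution does satisfy the Minty condition in an inner product determined by that solution. The theorem then follows from one descent inequality applied twice. The same argument covers Smooth Predictive RM⁺ (SPRM⁺) with a larger range of step sizes. Together with a standard error bound, it also shows that both algorithms converge linearly without restarts.

## 1 Introduction

Self-play between regret minimizers is a standard way to solve zero-sum games, and Regret Matching⁺ (RM⁺; Tammelin, 2014) is the regret minimizer behind several large poker solvers (e.g., Bowling et al., 2015). Regret bounds control only the average strategy, and the current strategy of RM⁺ can fail to converge (Lee et al., 2021).

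Farina et al. (2023) introduced two stabilized variants, ExRM⁺ and SPRM⁺. They apply the methods of Korpelevich (1976) and Popov (1980) to a non-monotone *regret operator*. The main theorem of Cai et al. (2025, Theorem 2) states that the iterates of ExRM⁺ converge to a single point, whose normalization is a Nash equilibrium. Their Theorem 5 is the counterpart for SPRM⁺.

The classical extragradient proof has three steps. A descent inequality bounds the iterates, a limit point is shown to be a solution, and the descent inequality is applied again at that limit point. For ExRM⁺ the third step fails in the Euclidean norm, because the two players' regret vectors can have different sizes in the limit.

Cai et al. replace the third step by a study of the set of limit points. They treat equal sizes separately and derive identities relating any two limit points. A case analysis, which uses the exchangeability of equilibria, then leaves at most two limit points, and a topological argument leaves one. Meng et al. (2025) later studied smooth RM⁺ variants in a wider class of games by rewriting them as mirror descent.

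The closest argument to ours was developed for other variants of RM⁺ by Nguyen et al. (2026, Theorem 7.5) and adapted by Li and Huang (2026a, Theorem 3). Beyond the first two steps, it establishes that each player's regret norm converges and that the pairing of the regrets with an equilibrium converges. It then combines these limits through the deficit in the Cauchy–Schwarz inequality.

Our **main results** are the following.

1. **A short proof of convergence.** We prove the theorem of Cai et al. for every matrix game and the full range of step sizes (Theorem 1). As in the original proof, we take as given the minimax theorem, basic properties of projections, and the Lipschitz constant that defines this range.

   **Technical contribution:** When measuring the distance to a solution, we divide each player's term by the size of that player's regret vector at the solution. Every solution then satisfies the Minty condition, and the classical third step goes through up to a summable error. No further estimate is needed: we do not compare limit points, and we prove no separate limits for norms or pairings.

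2. **Convergence of SPRM⁺.** The same lemmas handle SPRM⁺ for $\eta<1/(2L_F)$, where Cai et al. assume $\eta\le 1/(8L_F)$ (Theorem 4).

3. **Rates as by-products.** We recover the $O(1/\sqrt T)$ best-iterate rates and obtain asymptotic linear rates without restarts (Theorems 2–5). Cai et al. left last-iterate rates for the unrestarted algorithms open. For the related scale-invariant algorithms, Li and Huang (2026a,b) prove local linear rates under additional conditions.

Player-wise weights have appeared before in Minty-type conditions (Zhou et al., 2025; Zhang et al., 2025), where they serve to enlarge the class of games. Zhang et al. also interpret the inverse regret norm as a step size. In our proof the weights change with the solution being tested.

## 2 Preliminaries on Regret Matching⁺

**Notation.** The simplex in $\mathbb R^d$ is $\Delta^d$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. A vector $u\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ has blocks $u_1,u_2$.

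Fix $A\in\mathbb R^{d_1\times d_2}$ and consider the game $\min_x\max_y x^\top Ay$ on $\mathcal Z=\Delta^{d_1}\times\Delta^{d_2}$. We assume $A\neq0$, since otherwise all iterates below are constant. Define
$$\operatorname{DualityGap}(x,y)=\max_{(x',y')\in\mathcal Z}\big(x^\top Ay'-x'^\top Ay\big)\ge 0.$$
The Nash equilibria are the pairs with gap zero. They form a compact set $\mathcal Z^\star$, which is nonempty by the minimax theorem.

**The regret operator.** Let
$$\mathcal Z_\ge=\{z\in\mathbb R_+^{d_1}\times\mathbb R_+^{d_2}:\|z_1\|_1\ge1,\ \|z_2\|_1\ge1\},\qquad g(z)=\Big(\frac{z_1}{\|z_1\|_1},\frac{z_2}{\|z_2\|_1}\Big).$$
For $z\in\mathcal Z_\ge$ with $g(z)=(x,y)$, set
$$F(z)=\big(Ay-(x^\top Ay)\mathbf 1,\ -A^\top x+(x^\top Ay)\mathbf 1\big).$$
The operator $F$ is $L_F$-Lipschitz on $\mathcal Z_\ge$, with $L_F=\sqrt6\,\|A\|_{op}\max\{d_1,d_2\}$ (Farina et al., 2023, Lemma 5.7). Directly from the definition, for $i=1,2$ and $q=(x',y')\in\mathcal Z$,
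$$\langle F(z)_i,z_i\rangle=0,\qquad -\langle F(z),q\rangle=x^\top Ay'-x'^\top Ay.\tag{1}$$

Let $\Pi$ be the Euclidean projection onto $\mathcal Z_\ge$, which is nonexpansive. Since $\mathcal Z_\ge$ is a product of two closed convex sets, the projection inequality holds in each block:
$$\langle u_i-\Pi(u)_i,\ v_i-\Pi(u)_i\rangle\le0\qquad\text{for all }u,\text{ all }v\in\mathcal Z_\ge,\text{ and }i=1,2.\tag{2}$$

**Extragradient RM⁺ and Smooth Predictive RM⁺.** Both algorithms use a constant step size $\eta>0$.

> **Algorithm 1 (ExRM⁺).** Start from $z^0\in\mathcal Z$. For $t\ge0$, set
> $$z^{t+1/2}=\Pi\big(z^t-\eta F(z^t)\big),\qquad z^{t+1}=\Pi\big(z^t-\eta F(z^{t+1/2})\big).$$

> **Algorithm 2 (SPRM⁺).** Start from $z^{-1}=w^0\in\mathcal Z$. For $t\ge0$, set
> $$z^{t}=\Pi\big(w^t-\eta F(z^{t-1})\big),\qquad w^{t+1}=\Pi\big(w^t-\eta F(z^{t})\big).$$

## 3 Convergence Properties of ExRM⁺

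We first prove three short lemmas and deduce the main theorem in Section 3.1. Sections 3.2 and 3.3 derive rates and are not needed for that theorem.

Call $p\in\mathcal Z_\ge$ a *solution* if $g(p)$ is a Nash equilibrium. The *Minty condition* at $p$ asks that $\langle F(z),z-p\rangle\ge0$ for all $z\in\mathcal Z_\ge$. Cai et al. show that it holds at solutions with $\|p_1\|_1=\|p_2\|_1$ and can fail at other solutions. We attach to each $p\in\mathcal Z_\ge$ the inner product
$$\langle u,v\rangle_p=\frac{\langle u_1,v_1\rangle}{\|p_1\|_1}+\frac{\langle u_2,v_2\rangle}{\|p_2\|_1}.$$
Its norm satisfies $\|\cdot\|_p\le\|\cdot\|$, with equality when $p\in\mathcal Z$.

**Lemma 1 (Minty Condition at Every Solution).** *If $p$ is a solution, then $\langle F(z),z-p\rangle_p\ge0$ for all $z\in\mathcal Z_\ge$.*

*Proof.* Write $g(z)=(x,y)$ and $g(p)=(x^\star,y^\star)$. By (1) and the equilibrium property,
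$$\langle F(z),z-p\rangle_p=-\langle F(z),g(p)\rangle=x^\top Ay^\star-(x^\star)^\top Ay\ge0.\qquad\square$$

The next lemma is the usual extragradient computation (cf. Facchinei and Pang, 2003, Lemma 12.1.10), carried out in this inner product.

**Lemma 2 (Descent).** *Let $z,m\in\mathcal Z_\ge$, $h=\Pi(z-\eta F(m))$ and $z^+=\Pi(z-\eta F(h))$. For every solution $p$,*
$$\|z^+-p\|_p^2\le\|z-p\|_p^2-\|h-z\|_p^2+\eta^2\|F(h)-F(m)\|^2.$$

*Proof.* Inequality (2) holds in each block, so it holds for $\langle\cdot,\cdot\rangle_p$. Apply it to both projections, and use Lemma 1 at the end of the first line:
$$\begin{aligned}
\langle z-z^+,p-z^+\rangle_p&\le\eta\langle F(h),p-z^+\rangle_p\le\eta\langle F(h),h-z^+\rangle_p,\\
\langle z-h,z^+-h\rangle_p&\le\eta\langle F(m),z^+-h\rangle_p.
\end{aligned}$$
Add the two lines and expand the left sides with $2\langle a,b\rangle_p=\|a\|_p^2+\|b\|_p^2-\|a-b\|_p^2$. This gives
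$$\|z^+-p\|_p^2-\|z-p\|_p^2+\|h-z\|_p^2+\|h-z^+\|_p^2\le2\eta\langle F(h)-F(m),h-z^+\rangle_p.$$
The right side is at most $\eta^2\|F(h)-F(m)\|^2+\|h-z^+\|_p^2$. $\square$

**Lemma 3 (Gap Bound).** *If $z,m\in\mathcal Z_\ge$ and $h=\Pi(z-\eta F(m))$, then $\operatorname{DualityGap}(g(m))\le\sqrt2\,\|h-z\|/\eta$.*

*Proof.* For $q\in\mathcal Z$ we have $h+q\in\mathcal Z_\ge$. Taking $v=h+q$ in (2) gives
$$-\eta\langle F(m),q\rangle\le\langle h-z,q\rangle\le\sqrt2\,\|h-z\|.$$
Maximize over $q$ and use (1). $\square$

### 3.1 Convergence of the Iterates

**Theorem 1 (Last-Iterate Convergence of ExRM⁺).** *Let $0<\eta<1/L_F$. The iterates $z^t$ of ExRM⁺ converge to a point $\hat z\in\mathcal Z_\ge$, and $g(\hat z)$ is a Nash equilibrium.*

*Proof.* Put $\delta_t=\|z^{t+1/2}-z^t\|$. By Lemma 2 with $z=m=z^t$, every solution $p$ satisfies
$$\|z^{t+1}-p\|_p^2\le\|z^t-p\|_p^2-\|z^{t+1/2}-z^t\|_p^2+\eta^2L_F^2\delta_t^2.\tag{3}$$

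First take $p=z^\star\in\mathcal Z^\star$, so that $\|\cdot\|_p=\|\cdot\|$. Then $\|z^t-z^\star\|$ is nonincreasing, and
$$(1-\eta^2L_F^2)\sum_{t\ge0}\delta_t^2\le\|z^0-z^\star\|^2.\tag{4}$$
Hence a subsequence of $\{z^t\}$ converges to some $\hat z\in\mathcal Z_\ge$. Lemma 3 gives $\operatorname{DualityGap}(g(z^t))\le\sqrt2\,\delta_t/\eta\to0$, so $\hat z$ is a solution by continuity.

Now take $p=\hat z$. Dropping the negative term in (3) and summing from any time $s$ gives
$$\sup_{t\ge s}\|z^t-\hat z\|_{\hat z}^2\le\|z^s-\hat z\|_{\hat z}^2+\sum_{t\ge s}\delta_t^2.$$
As $s\to\infty$ along the subsequence, both terms on the right tend to zero. Thus $z^t\to\hat z$. $\square$

This completes the proof of the main theorem. Its last step is the standard one for quasi-Fejér sequences (see Combettes, 2001).

**Relation to the Cauchy–Schwarz deficit.** For $z\in\mathcal Z_\ge$ and $z^\star\in\mathcal Z^\star$,
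$$\min_{R_1,R_2>0}\ \sum_{i=1}^2\frac{\|z_i-R_iz_i^\star\|^2}{R_i}=2\sum_{i=1}^2\big(\|z_i\|\,\|z_i^\star\|-\langle z_i,z_i^\star\rangle\big).$$
So minimizing our squared distance over the two scales gives twice the deficit used by Nguyen et al. (2026) and Li and Huang (2026a). Keeping the scales fixed keeps the potential quadratic. This is why the single inequality (3) can serve for both halves of the proof.

### 3.2 Best-Iterate Convergence Rate of ExRM⁺

**Theorem 2.** *Let $0<\eta<1/L_F$. For every $z^\star\in\mathcal Z^\star$ and $T\ge1$,*
$$\min_{1\le t\le T}\operatorname{DualityGap}(g(z^t))\le\frac{\sqrt2\,\|z^0-z^\star\|}{\eta\sqrt{(1-\eta^2L_F^2)\,T}}.$$

*Proof.* Bound the smallest of $\delta_1,\dots,\delta_T$ by (4) and apply Lemma 3. $\square$

### 3.3 Linear Last-Iterate Convergence for ExRM⁺ without Restarts

We follow the usual route from an error bound to a linear rate (Tseng, 1995; Wei et al., 2021).

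**Proposition 1 (Error Bound; Gilpin et al., 2012; Wei et al., 2021).** *There is $c>0$, depending only on $A$, such that $\operatorname{DualityGap}(q)\ge c\operatorname{dist}(q,\mathcal Z^\star)$ for all $q\in\mathcal Z$.*

For $z\in\mathcal Z_\ge$, let $(x^\star,y^\star)$ be an equilibrium nearest to $g(z)=(x,y)$, and define the solution $p(z)=(\|z_1\|_1x^\star,\|z_2\|_1y^\star)$. If $\|z_1\|_1,\|z_2\|_1\le M$, then $p=p(z)$ satisfies $\|\cdot\|^2\le M\|\cdot\|_p^2$ and
$$\|z-p\|_p^2=\|z_1\|_1\|x-x^\star\|^2+\|z_2\|_1\|y-y^\star\|^2\le\frac M{c^2}\operatorname{DualityGap}(g(z))^2.\tag{5}$$
For the iterates we may take $M=1+2\sqrt{\max\{d_1,d_2\}}$, because $\|z^t-z^\star\|\le\|z^0-z^\star\|\le2$ for $z^\star\in\mathcal Z^\star$.

We also need a Lipschitz bound in the weighted norm.

**Lemma 4.** *Let $p,z,z'\in\mathcal Z_\ge$ and $\lambda>0$. If $\|z_i\|_1,\|z_i'\|_1\ge\lambda\sqrt{\|p_i\|_1}$ for $i=1,2$, then $\|F(z)-F(z')\|\le(L_F/\lambda)\|z-z'\|_p$.*

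*Proof.* Divide block $i$ of both $z$ and $z'$ by $\lambda\sqrt{\|p_i\|_1}$. The new points lie in $\mathcal Z_\ge$, their values under $F$ are unchanged, and their Euclidean distance is $\|z-z'\|_p/\lambda$. $\square$

**Theorem 3 (Linear Last-Iterate Convergence of ExRM⁺).** *Let $0<\eta<1/L_F$. There is $\rho\in(0,1)$, depending only on $A$ and $\eta$, such that $\|z^t-\hat z\|$ and $\operatorname{DualityGap}(g(z^t))$ are $O(\rho^t)$. The implied constants may also depend on $z^0$.*

*Proof.* Fix $\theta\in(\eta L_F,1)$ and let $\lambda=\eta L_F/\theta<1$. Both $z^t$ and $z^{t+1/2}$ tend to $\hat z$, and $\|\hat z_i\|_1>\lambda\sqrt{\|\hat z_i\|_1}$. Hence, for all sufficiently large $s$,
$$\|z_i^t\|_1,\ \|z_i^{t+1/2}\|_1\ge\lambda\sqrt{\|z_i^s\|_1}\qquad\text{for all }t\ge s\text{ and }i=1,2.$$
Fix such an $s$ and let $p=p(z^s)$. For $t\ge s$, Lemma 4 gives
$$\eta\|F(z^{t+1/2})-F(z^t)\|\le\theta\|z^{t+1/2}-z^t\|_p.$$
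Insert this into Lemma 2 and sum over $t\ge s$. With (5) and Lemma 3, we obtain
$$E_s:=\sum_{t\ge s}\delta_t^2\le\frac{M}{1-\theta^2}\|z^s-p\|_p^2\le K\delta_s^2,\qquad K=\frac{2M^2}{c^2\eta^2(1-\theta^2)}.$$
Therefore $E_{s+1}\le E_s\le K(E_s-E_{s+1})$, which gives $E_{s+1}\le\rho^2E_s$ with $\rho^2=K/(K+1)$. It follows that $\delta_t=O(\rho^t)$, and Lemma 3 bounds the gap.

Finally, nonexpansiveness gives $\|z^{t+1}-z^{t+1/2}\|\le\delta_t$. Thus $\|z^t-\hat z\|\le2\sum_{k\ge t}\delta_k=O(\rho^t)$. $\square$

## 4 Last-Iterate Convergence of SPRM⁺

For SPRM⁺ we add the previous prediction error to the potential. This device, and the step-size range it yields, are familiar from the monotone case (Hsieh et al., 2019).

**Theorem 4 (Last-Iterate and Best-Iterate Convergence of SPRM⁺).** *Let $0<\eta<1/(2L_F)$. The sequences $\{w^t\}$ and $\{z^t\}$ of SPRM⁺ converge to the same point $\hat w\in\mathcal Z_\ge$, and $g(\hat w)$ is a Nash equilibrium. Moreover, for every $z^\star\in\mathcal Z^\star$ and $T\ge1$,*
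$$\min_{1\le t\le T}\operatorname{DualityGap}(g(w^t))\le\frac{2\|w^0-z^\star\|}{\eta\sqrt{(1-4\eta^2L_F^2)\,T}},$$
*and the same bound holds with $z^t$ in place of $w^t$.*

*Proof.* Put $\epsilon_0=0$ and, for $t\ge0$,
$$\delta_t=\|z^t-w^t\|,\qquad\epsilon_{t+1}=\eta\|F(z^t)-F(z^{t-1})\|,\qquad r_t=\sqrt{\delta_t^2+\epsilon_t^2}.$$
Nonexpansiveness and $w^0=z^{-1}$ give $\|w^t-z^{t-1}\|\le\epsilon_t$. Hence $\epsilon_{t+1}\le\eta L_F(\delta_t+\epsilon_t)$, and so $2\epsilon_{t+1}^2\le4\eta^2L_F^2r_t^2$.

For a solution $p$, let $V_p^t=\|w^t-p\|_p^2+\epsilon_t^2$. Lemma 2 with $z=w^t$ and $m=z^{t-1}$ reads
$$V_p^{t+1}\le V_p^t-\big(\|z^t-w^t\|_p^2+\epsilon_t^2\big)+2\epsilon_{t+1}^2.\tag{6}$$

Taking $p=z^\star\in\mathcal Z^\star$ shows that $\|w^t-z^\star\|\le\|w^0-z^\star\|$ and
$$(1-4\eta^2L_F^2)\sum_{t\ge0}r_t^2\le\|w^0-z^\star\|^2.\tag{7}$$
By (1), the function $\operatorname{DualityGap}(g(\cdot))$ is $\sqrt2L_F$-Lipschitz on $\mathcal Z_\ge$. Lemma 3 therefore gives
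$$\operatorname{DualityGap}(g(z^{t-1}))\le\frac{\sqrt2\,\delta_t}{\eta},\qquad\operatorname{DualityGap}(g(w^t))\le\frac{\sqrt2\,\delta_t}\eta+\sqrt2L_F\epsilon_t\le\frac{2r_t}\eta.\tag{8}$$
Inequalities (7) and (8) imply both best-iterate bounds. They also show that the bounded sequence $\{w^t\}$ has a subsequence converging to a solution $\hat w$.

Taking $p=\hat w$ in (6) gives
$$\sup_{t\ge s}V_{\hat w}^t\le V_{\hat w}^s+\sum_{t\ge s}r_t^2.$$
The right side tends to zero along the subsequence, so $w^t\to\hat w$. Since $\delta_t\to0$, also $z^t\to\hat w$. $\square$

The linear rate carries over as well. Its proof is in Appendix A.

**Theorem 5 (Linear Last-Iterate Convergence of SPRM⁺).** *Let $0<\eta<1/(2L_F)$. There is $\rho\in(0,1)$, depending only on $A$ and $\eta$, such that $\|w^t-\hat w\|$, $\|z^t-\hat w\|$, and the duality gaps of $g(w^t)$ and $g(z^t)$ are $O(\rho^t)$. The implied constants may also depend on $w^0$.*

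## 5 Conclusions

Each solution satisfies the Minty condition in its own inner product, and the projection is the same in all of these inner products. These two facts let the classical extragradient argument prove last-iterate convergence of ExRM⁺ and SPRM⁺. The linear rates obtained here are asymptotic, since our proof does not bound the time at which the contraction begins. It would be useful to bound that time, and to learn whether weights attached to individual decision points extend the argument to extensive-form games.

## A Proof of Theorem 5

We use the notation from the proof of Theorem 4. Since $\|w^t-z^\star\|\le2$, the constant $M$ of Section 3.3 also bounds $\|w_i^t\|_1$.

Fix $\theta\in(2\eta L_F,1)$ and let $\lambda=2\eta L_F/\theta<1$. Both sequences tend to $\hat w$, so for all sufficiently large $s$,
$$\|z_i^t\|_1\ge\lambda\sqrt{\|w_i^s\|_1}\qquad\text{for all }t\ge s-1\text{ and }i=1,2.$$
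Fix such an $s$ and let $p=p(w^s)$. For $t\ge s$, Lemma 4 gives
$$\epsilon_{t+1}\le\frac\theta2\|z^t-z^{t-1}\|_p\le\frac\theta2\big(\|z^t-w^t\|_p+\epsilon_t\big),$$
and hence $2\epsilon_{t+1}^2\le\theta^2\big(\|z^t-w^t\|_p^2+\epsilon_t^2\big)$. Sum (6) over $t\ge s$, and then use (5) and (8):
$$\sum_{t\ge s}r_t^2\le\frac M{1-\theta^2}V_p^s\le Kr_s^2,\qquad K=\frac M{1-\theta^2}\Big(\frac{4M}{c^2\eta^2}+1\Big).$$
As in the proof of Theorem 3, this yields $r_t=O(\rho^t)$ with $\rho^2=K/(K+1)$. The gap bounds follow from (8). The distance bounds follow from $\|w^{t+1}-w^t\|\le\delta_t+\epsilon_{t+1}\le r_t+r_{t+1}$ and $\|z^t-w^t\|\le r_t$. $\square$
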